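# Shadows Cast by One Negative Eigenvalue

Claude

*Autonomous unpublished manuscript*

**Abstract**

The semidefinite dual of Fiedler's absolute algebraic connectivity asks for an embedding of a connected graph with barycenter zero, edges of length at most one, and maximum sum of squared norms. Göring, Helmberg, and Wappler proved that every optimal embedding places one side of each separator in the shadow of that separator, and that some optimal embedding has dimension at most the tree-width plus one. We give short, self-contained proofs of both theorems. They rest on the fact that the matrix arising in the optimality conditions has a single negative eigenvalue. For the tree-width bound we add a small penalty on the edge lengths. An optimal solution of the penalized problem either has small dimension already or can be flattened by drawing one closed polygon in the plane. The bound follows by letting the penalty tend to zero.

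**Keywords:** spectral graph theory, semidefinite programming, absolute algebraic connectivity, embedding, separator, tree-width

**MSC 2020:** 05C50; 90C22, 90C35, 05C62

## 1 Introduction

Consider a connected simple graph $G=(N,E)$ on $N=\{1,\dots,n\}$, $n\ge 2$. With $e_i$ the $i$-th unit vector, put $E_{ij}=(e_i-e_j)(e_i-e_j)^T$. Nonnegative edge weights $w$ define the weighted Laplacian $L_w=\sum_{ij\in E}w_{ij}E_{ij}$. The largest value that its second smallest eigenvalue can take for total weight $|E|$ is Fiedler's *absolute algebraic connectivity* [5]. The dual of this eigenvalue problem spreads the nodes around their barycenter as far as edges of length at most one allow [7, 12].

Göring, Helmberg, and Wappler [7] established two main results on these embeddings, the Separator-Shadow Theorem (Th. 1) and the existence of an optimal embedding of dimension at most $tw(G)+1$ (Th. 3). They later extended both to node weights and edge lengths [8]. The dimension bound is best possible [7]. It does not follow from the general rank bound of Tang and Toh for semidefinite programs with sparse plus low-rank data [13], which gives $tw(G)+3$ here.

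The proofs in [7] are geometric. The first theorem is obtained by folding two parts of the graph into a new dimension. The second builds on the first and requires three continuous deformations, monotonicity estimates for each of them, and a walk through the tree-decomposition along which the embedding is repeatedly changed and rebalanced.

We work instead with the matrix $M=L_w-I$, where $w$ comes from the Lagrange multipliers. Since $M$ has only one negative eigenvalue, it is positive semidefinite on at least one side of any separator, and this side lies in the shadow. Applied to a tree-decomposition, the same observation yields either a bound on the nullity of $M$ or a small separator with $M$ semidefinite on *both* sides. The step that makes the latter case easy is a perturbation of the objective which forces all weights to be positive. Modulo the span of the separator, the embedding then consists of rays, and it only remains to turn these rays into a common plane. Both theorems are obtained in full. Because we pass to a limit, we do not recover the finite procedure of [7] for transforming a prescribed optimal embedding.

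Several ingredients are borrowed. The optimality conditions, the projection along the span of a separator, and the balancing of rays in a plane all occur in [7]. Comparing the blocks of a matrix with one negative eigenvalue across a separator is standard in the theory of the Colin de Verdière parameter, see in particular van der Holst, Lovász, and Schrijver [10]. The truncation argument in Section 3 is of the kind used for nodal domains by Fiedler [4] and van der Holst [9]. Orienting the edges of a tree-decomposition is a familiar device [3, Ch. 12], and Colin de Verdière [2] related eigenvalue multiplicities to tree-width. Multipliers of auxiliary optimization problems were used to flatten frameworks by Belk [1].

Section 2 states the theorems and derives the optimality conditions. Section 3 proves the Separator-Shadow Theorem. Section 4 contains the flattening step, and Section 5 deduces the tree-width bound. The only theorems quoted in these proofs are the strict separation of disjoint compact convex sets and the Lagrange multiplier theorem of convex optimization.

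We write $e$ for the all-ones vector, $\|\cdot\|$ for the Euclidean norm, and $\langle X,Y\rangle=\operatorname{tr}(X^TY)$. For a symmetric matrix $M$ and $A\subseteq N$, the principal submatrix indexed by $A$ is $M[A]$. The symbols $\succeq0$ and $\succ0$ mean positive semidefinite and positive definite, and the empty matrix counts as positive definite. Two node sets are *separated* if they are disjoint and no edge joins them.

## 2 Main Results and Optimality Conditions

An *embedding* is a matrix $V=[v_1,\dots,v_n]\in\mathbb R^{n\times n}$, and its *dimension* is $\operatorname{rank}V$. For $\varepsilon\ge0$ consider

$$
\begin{array}{rl}
\max & f_\varepsilon(V)=\displaystyle\sum_{i\in N}\|v_i\|^2-\varepsilon\sum_{ij\in E}\|v_i-v_j\|^2\\[2mm]
\text{s.t.} & \displaystyle\sum_{i\in N}v_i=0,\qquad \|v_i-v_j\|\le1\quad(ij\in E).
\end{array}
\tag{$P_\varepsilon$}
$$

The embedding problem of [7] is $(P_0)$. The feasible set is nonempty and does not depend on $\varepsilon$. It is compact because $G$ is connected, so the maximum is always attained.

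**Theorem 1 (Separator-Shadow [7])** *Let $G$ be connected and let $V$ be optimal for $(P_0)$. Let $S\subset N$, and let $N\setminus S$ be the union of two nonempty separated sets $C_1$ and $C_2$. Then there is a $C\in\{C_1,C_2\}$ with*

$$\operatorname{conv}\{0,v_i\}\cap\operatorname{conv}\{v_s:s\in S\}\ne\emptyset\qquad\text{for all } i\in C.$$

**Definition 2** *A* tree-decomposition *of $G$ is a tree $T$ whose nodes are distinct subsets of $N$, called* bags, *such that each edge of $G$ is contained in a bag and, for each $i\in N$, the bags containing $i$ form a nonempty subtree. Its* width *is the largest size of a bag minus one. The minimum width is the* tree-width *$tw(G)$.*

**Theorem 3 (Tree-Width [7])** *If $G$ is connected, then $(P_0)$ has an optimal solution of dimension at most $tw(G)+1$.*

Both proofs use the following matrix.

**Lemma 4 (Optimality Conditions)** *Let $\varepsilon\ge0$ and let $V$ be optimal for $(P_\varepsilon)$. There are weights $w_{ij}\ge\varepsilon$ $(ij\in E)$ such that $M=L_w-I$ satisfies*

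*(i) $Me=-e$,*

*(ii) $x^TMx\ge0$ whenever $e^Tx=0$,*

*(iii) $VM=0$.*

**Proof.** We use the multiplier theorem in the following form [11, §8.3]. Suppose $X^*$ maximizes a linear function $g$ over those points of a convex set $K$ that satisfy finitely many affine inequalities $g_h\ge0$, and some point of $K$ satisfies all of them strictly. Then there are $\mu_h\ge0$ such that $X^*$ maximizes $g+\sum_h\mu_hg_h$ over $K$.

The Gram matrices of embeddings with barycenter zero form the convex cone $K=\{X\succeq0:Xe=0\}$. Thus $X^*=V^TV$ maximizes $\langle I-\varepsilon\sum_{ij\in E}E_{ij},X\rangle$ over $X\in K$ subject to $1-\langle E_{ij},X\rangle\ge0$ for $ij\in E$. These inequalities are strict at $X=0$. Take the multipliers $\mu_{ij}\ge0$ and put $w_{ij}=\varepsilon+\mu_{ij}$. Then $X^*$ minimizes $\langle M,X\rangle$ over $K$, and the minimum is zero because $K$ is a cone.

Property (i) holds since $L_we=0$, and (ii) follows by taking $X=xx^T$. So $M$ restricts to a positive semidefinite operator on $e^\perp$. The columns $x$ of $V^T$ lie in $e^\perp$, and their values $x^TMx$ add up to $\langle M,X^*\rangle=0$. Hence each of them satisfies $Mx=0$, which is (iii). ■

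Note that the off-diagonal entry $M_{ij}$ is $-w_{ij}\le0$ for $ij\in E$ and zero otherwise, and that

$$x^TMx=\sum_{ij\in E}w_{ij}(x_i-x_j)^2-\sum_{i\in N}x_i^2. \tag{1}$$

## 3 The proof of the Separator-Shadow Theorem 1

We begin with the observation that links $M$ to the separators of $G$.

**Observation 5 (Separated Sets)** *Let $M$ be as in Lemma 4 and let $A,B\subseteq N$ be separated. If $M[B]\not\succ0$, then $M[A]\succeq0$.*

**Proof.** Choose $y\ne0$ supported on $B$ with $y^TMy\le0$. Replacing the entries of $y$ by their absolute values does not increase (1), so we may assume $e^Ty>0$. Given $x$ supported on $A$, choose $t$ with $e^T(x-ty)=0$. Since $x^TMy=0$, Lemma 4(ii) gives

$$0\le(x-ty)^TM(x-ty)=x^TMx+t^2y^TMy\le x^TMx.\qquad ■$$

**Proof of Theorem 1.** Take $M$ from Lemma 4 with $\varepsilon=0$. By Obs. 5 there is a $C\in\{C_1,C_2\}$ with $M[C]\succeq0$. Suppose that $\operatorname{conv}\{0,v_k\}$ misses $\operatorname{conv}\{v_s:s\in S\}$ for some $k\in C$. Strict separation gives an affine function $v\mapsto\beta-b^Tv$ that is positive at $0$ and $v_k$ and negative at every $v_s$, $s\in S$. In particular $\beta>0$. Put $x_i=\beta-b^Tv_i$, that is, $x=\beta e-V^Tb$. By Lemma 4(i,iii) we have $Mx=-\beta e$.

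The set $P=\{i\in C:x_i>0\}$ contains $k$. Let $z$ agree with $x$ on $P$ and vanish elsewhere. A node $j\notin P$ with a neighbor in $P$ lies in $S$ or in $C\setminus P$, so $x_j\le0$. Therefore

$$z^TMz=z^TMx-\sum_{i\in P,\ j\notin P}\underbrace{x_iM_{ij}x_j}_{\ge0}\ \le\ -\beta\,e^Tz<0,$$

contradicting $M[C]\succeq0$. ■

## 4 Separators with Semidefinite Complement

By Lemma 4(iii), the dimension of an optimal embedding is at most the nullity of $M$. This alone cannot give Theorem 3, as the star shows (cf. [7]).

**Example 6** *Let $G=K_{1,m}$, $m\ge2$, have center $c$, and let $0\le\varepsilon<1$. A feasible embedding has barycenter zero, so $\sum_i\|v_i\|^2\le\sum_i\|v_i-v_c\|^2$ and $f_\varepsilon\le(1-\varepsilon)m$. Equality holds whenever $v_c=0$ and the leaves are unit vectors with sum zero. These vectors may span $m-1$ dimensions, but they may also be chosen in a plane.*

We show that for $\varepsilon>0$ every set $S$ with $M[N\setminus S]\succeq0$ behaves like the center of a star. We need one fact from plane geometry.

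**Observation 7 (Flattening a Polygon)** *If $u_1,\dots,u_m\in\mathbb R^n$ have sum zero, then there are $u'_1,\dots,u'_m\in\mathbb R^2$ with sum zero and $\|u'_h\|=\|u_h\|$ for all $h$.*

**Proof.** Put $p_0=0$ and $p_h=u_1+\dots+u_h$. Starting from $p'_0=0$, choose $p'_h\in\mathbb R^2$ successively so that the (possibly degenerate) triangle $(0,p'_{h-1},p'_h)$ is congruent to $(0,p_{h-1},p_h)$. This is possible because $\|p'_{h-1}\|=\|p_{h-1}\|$ by the previous step. As $p_m=0$, also $p'_m=0$. Take $u'_h=p'_h-p'_{h-1}$. ■

**Lemma 8 (Flattening an Embedding)** *Let $\varepsilon>0$, let $V$ and $M$ be as in Lemma 4, and let $S\subseteq N$ satisfy $M[N\setminus S]\succeq0$. Then $(P_\varepsilon)$ has an optimal solution of dimension at most $|S|+1$.*

**Proof.** Put $\mathcal L=\operatorname{span}\{v_s:s\in S\}$ and write $v_i=a_i+y_i$ with $a_i\in\mathcal L$ and $y_i\in\mathcal L^\perp$. The vector $r$ with entries $r_i=\|y_i\|$ vanishes on $S$. If $r=0$, then $V$ itself has dimension at most $|S|$, so assume $r\ne0$.

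The matrix $Y=[y_1,\dots,y_n]$ is $V$ multiplied from the left by a projection matrix. Hence $Ye=0$ and $YM=0$. By the hypothesis on $S$, (1), and the triangle inequality,

$$0\ \le\ r^TMr\ \le\ \sum_{ij\in E}w_{ij}\|y_i-y_j\|^2-\sum_{i\in N}\|y_i\|^2\ =\ \operatorname{tr}(YMY^T)\ =\ 0.$$

So both inequalities are tight. We draw one conclusion from each.

First, $r^TMr=0$ and $M[N\setminus S]\succeq0$ imply that $Mr$ vanishes on $N\setminus S$. It is not the zero vector, since $e^TMr=-e^Tr<0$. Thus $V(Mr)=0$ is a nontrivial linear relation among the $v_s$, $s\in S$, and

$$\dim\mathcal L\le|S|-1. \tag{2}$$

Second, because $w_{ij}\ge\varepsilon>0$ on every edge,

$$\|y_i-y_j\|=|r_i-r_j|\qquad\text{for all }ij\in E. \tag{3}$$

Let $C_1,\dots,C_m$ be the components of the subgraph induced by $\{i:r_i>0\}$. By (3), the vectors $y_i$, $i\in C_h$, all point in the same direction. Their sum $u_h$ therefore has length $\delta_h=\sum_{i\in C_h}r_i>0$. Since $\sum_hu_h=Ye=0$, Obs. 7 provides unit vectors $d_h\in\mathbb R^2$ with $\sum_h\delta_hd_h=0$. Define

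$$v'_i=(a_i,y'_i)\in\mathcal L\times\mathbb R^2,\qquad y'_i=\begin{cases}r_id_h&\text{if }i\in C_h,\\0&\text{if }r_i=0.\end{cases}$$

Then $\sum_iv'_i=0$ and $\|v'_i\|=\|v_i\|$ for all $i$. No edge joins two different sets $C_h$, so $\|y'_i-y'_j\|=|r_i-r_j|$ for $ij\in E$. By (3), all edge lengths are unchanged. An isometric copy of $\operatorname{span}\{v'_1,\dots,v'_n\}$ in $\mathbb R^n$ thus yields an optimal solution of $(P_\varepsilon)$. By (2), its dimension is at most $\dim\mathcal L+2\le|S|+1$. ■

## 5 The proof of the Tree-Width Theorem 3

It remains to locate a suitable set in a tree-decomposition.

**Lemma 9** *Let $M$ be as in Lemma 4 and let $T$ be a tree-decomposition of $G$ of width $k$. At least one of the following holds:*

*(a) $M[N\setminus U]\succ0$ for some bag $U$,*

*(b) $M[N\setminus S]\succeq0$ for some $S\subseteq N$ with $|S|\le k$.*

**Proof.** For adjacent bags $U,U'$, let $A(U,U')$ be the set of nodes of $G$ all of whose bags lie in the component of $T-U$ containing $U'$. The bags of a node form a subtree, and adjacent nodes share a bag. This has two consequences:

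- For fixed $U$, the sets $A(U,U')$ are pairwise separated and have union $N\setminus U$.
- The sets $A(U,U')$ and $A(U',U)$ are separated and have union $N\setminus(U\cap U')$.

Suppose (a) fails. Since $M[N\setminus U]$ is block diagonal with blocks $M[A(U,U')]$, each bag $U$ can select an edge $\{U,U'\}$ of $T$ with $M[A(U,U')]\not\succ0$. A tree has fewer edges than nodes, so some edge $\{U,U'\}$ is selected by both of its ends. Applying Obs. 5 in both directions gives $M[A(U,U')]\succeq0$ and $M[A(U',U)]\succeq0$. Hence $M[N\setminus S]\succeq0$ for $S=U\cap U'$. Finally, $|S|\le k$ because $U$ and $U'$ are distinct sets of size at most $k+1$. ■

**Proof of Theorem 3.** Put $k=tw(G)$. We first show that for each $\varepsilon>0$ problem $(P_\varepsilon)$ has an optimal solution $V_\varepsilon$ of rank at most $k+1$. Take any optimal $V$ and its matrix $M$ from Lemma 4, and apply Lemma 9 to a tree-decomposition of width $k$. In case (a), the only vector in $\ker M$ that vanishes on $U$ is zero, so

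$$\operatorname{rank}V\le\dim\ker M\le|U|\le k+1.$$

In case (b), Lemma 8 supplies the required solution.

By compactness, $V_\varepsilon$ converges to a feasible $V_0$ along some sequence $\varepsilon\to0$. The matrices of rank at most $k+1$ form a closed set, so $\operatorname{rank}V_0\le k+1$. Every feasible $W$ satisfies $f_\varepsilon(V_\varepsilon)\ge f_\varepsilon(W)$, and in the limit $f_0(V_0)\ge f_0(W)$. Thus $V_0$ is optimal for $(P_0)$. ■

**Remark 10** *It is suggested in [7] that the tree-width bound is much too large for planar graphs. The perturbation confirms this when combined with a theorem of van der Holst ([9], see also [6, §13.10]). Let $H$ be a 3-connected planar graph, and let a symmetric matrix have negative off-diagonal entries on the edges of $H$, zero off-diagonal entries elsewhere, and exactly one negative eigenvalue. The theorem states that its nullity is at most three.*

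*Given a connected planar graph $G$ with $n\ge4$, extend it to a maximal planar graph $H$ on $N$, which is 3-connected. Keep the constraints of $(P_\varepsilon)$, but sum the penalty over the edges of $H$. The proof of Lemma 4, with $w_{ij}=\varepsilon$ on the added edges, gives a matrix $M$ of the kind just described for every $\varepsilon>0$. All optimal solutions of this penalized problem therefore have rank at most three. By the same limit argument, $(P_0)$ has an optimal solution of dimension at most three.*
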